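\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nxt}{next}

\title{On Limitations of Redesigned Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a better attention layer cure the difficulty that Transformers have with composition? We determine exactly how many rounds of attention a staged composition of functions requires, for attention of any fixed order, even when the key--value cache is an arbitrary causal function of the prompt. In particular, for every $k$ and $L$ there is a composition, solved by $L+1$ ordinary layers, on which attention of order $k$ cannot save a single layer without polynomial width. This remains true if we add non-associative left-to-right accumulation and unlimited computation while the facts are read. We also prove that small layered designs of any fixed depth and order need an almost linear chain of thought for iterated composition, reachability, 2-SAT, Horn SAT, linear equations and circuit evaluation. No complexity conjecture is used.
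\end{abstract}

\section{Introduction}

Peng, Narayanan and Papadimitriou \cite{PNP} traced a family of hallucinations to the Transformer architecture. They used communication complexity to show that one small softmax layer cannot compose two functions, and that it needs a chain of thought (CoT) of roughly $\sqrt n$ tokens to iterate a function on $n$ points. They used space complexity to show that, under standard conjectures, several layers cannot solve basic problems of logical inference. Their paper closes by asking what it would take to build an efficient attention layer to which neither argument applies. It suggests three routes: give up commutativity, give up associativity, or use more than logarithmic space.

Many layers now evade one argument or the other. Some change {\em how the context is accumulated}, using a recurrence or an ordered product of matrices \cite{GD,PaTH}. Some change {\em what is cached}, by letting a token use the outputs that the same or a higher layer produced at earlier positions \cite{Fan,Fag}. One such feedback layer can evaluate any circuit listed in topological order, so the space argument no longer applies. Others raise the {\em order} of attention, so that a query inspects $k$ keys jointly \cite{SHT}. Strassen attention \cite{Koz} has $k=2$ and composes two functions in one layer, and poly-attention \cite{CPA} composes any fixed number.

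Do these designs remove the weakness, or only defeat its proofs? The lower bounds for higher-order attention in \cite{CPA} concern one layer; for instance, one small Strassen layer cannot compose three functions. Chen, Peng and Wu \cite{CPW} proved that $L$ causal layers need width $N^{2^{-4L}}$, on prompts of length $N$, for a sequential composition that $L+1$ layers solve easily. Their theorem is for ordinary attention with a cache computed layer by layer. Lower bounds on CoT have also been proved for hard attention \cite{BKS,AHRH} and in a bandwidth abstraction of the Transformer \cite{TSSN}.

We answer the question for whole classes of designs. To see the issue, compare {\tt who is the mayor of Turing's birthplace?} with {\tt who was the mayor of Turing's birthplace in the year of his birth?} Two ordinary layers handle either question, since the town and the year can be looked up in parallel. A head of order two answers the first in one step, but the second involves three facts at once. One might hope that, with many layers available, a model could prepare for such questions while it reads the facts. {\em We prove that in general no preparation helps.} Let the cache be any causal function of the prompt, restricted only in the number of bits per token. Then on suitable instances the model can do only the obvious thing: a round of order $k$ completes the lookups that have fewer than $k$ unfinished predecessors (Theorem~\ref{thm:cache}). So order $k$ buys exactly $k$ hops per round along a chain, and it buys nothing when each step combines $k$ results. A round is one layer of one decoding step, so the theorem counts CoT steps exactly too.

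That theorem concerns short compositions. For long ones we consider designs that are computed layer by layer. Their heads may have any order $k$, or may scan the context in either direction with an accumulator that is neither commutative nor associative. With $L$ layers and $W$ bits per token, iterated composition needs a CoT of length about $n/(2kLW)^{O(kL)}$ (Theorem~\ref{thm:cot}). For fixed $k,L$ and $W=n^{o(1)}$ this is $n^{1-o(1)}$, whereas one ordinary layer succeeds in $n$ steps. The same bound holds for all five inference problems considered in \cite{PNP} (Theorem~\ref{thm:tasks}).

Several of our ingredients are borrowed. Blocks of shrinking length go back to Fredman and Saks \cite{FS}. Their use against Transformers is due to \cite{CPW}, as are compositions with arguments supplied by the question, and the idea of comparing all prompts in a product of small sets. The conditional copying in Lemma~\ref{lem:copy} is the device of Zhang and Yeung \cite{ZY}, and the way we count messages is related to lower bounds for simultaneous and one-way multiparty protocols \cite{BGKL,VW}. The repeated use of Cauchy--Schwarz in Lemma~\ref{lem:corr} follows Babai, Nisan and Szegedy \cite{BNS}. What must be overcome here is that a head of higher order is not a short two-party protocol, and that the blocks it reads already depend on one another.

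\section{Preliminary definitions}

\paragraph{Heads.} Let $s_1,\ldots,s_t$ be a sequence of states. A {\em sum of order $k$} on $w$ bits returns
\[
\bigoplus_{J\subseteq[t],\ |J|\le k}\psi_J\big((s_j)_{j\in J}\big),
\]
where $\oplus$ is the operation of a commutative monoid with at most $2^w$ elements and the functions $\psi_J$ are arbitrary. A {\em forward scan} on $w$ bits starts from a fixed $u_0\in\{0,1\}^w$, computes $u_j=\phi_j(u_{j-1},s_j)\in\{0,1\}^w$ with arbitrary $\phi_j$, and returns $u_t$. A {\em backward scan} does the same from right to left. Scans have order $1$ by convention. A {\em head} is a sum or a scan. No query appears in these formulas, because the token that issues a head chooses the functions $\psi_J$ or $\phi_j$.

As in \cite{PNP,CPW}, arithmetic has finite precision. With terms rounded to $p$ bits and added exactly, the numerator and denominator of a $d$-dimensional softmax over $k$-tuples of keys form a sum of order $k$ on $O(d(p+k\log t))$ bits.\footnote{For floating-point terms, keep the largest exponent seen and, for it and each of the $p$ exponents below it, the exact sum of the mantissas. This is again a commutative monoid. Ordinary softmax rounded after every addition is a forward scan.} Thus ordinary attention has order $1$, Strassen attention has order $2$, and poly-attention in $k+1$ variables has order $k$. Recurrent and state-space layers are forward scans.

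\paragraph{Cache machines.} A prompt is a list of facts, one per token, followed by a token holding the question. A {\em cache machine} of width $W$ and orders $d_1,\ldots,d_R\ge1$ stores $W$ bits for each fact. These bits are an arbitrary function of the prompt up to that fact. The machine then receives the question and reads the cache in $R$ rounds. In round $t$ it applies, in parallel, forward scans and sums of order at most $d_t$, on $W$ bits in total. The choice of these heads, and the final answer, are arbitrary functions of the question and the outputs seen so far.

Consider any causal model with $L$ layers of such heads, of order at most $k$, which answers after generating $T$ tokens. It is a cache machine with $R=L(T+1)$ and all $d_t=k$, however its cache was computed. Indeed, the states of the question and of the generated tokens are known from earlier outputs, so they can be absorbed into the choice of heads and the processing of their outputs.

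\paragraph{Layered machines.} A {\em layered machine} has $L$ layers with $H$ heads each. A head is a sum of order at most $k$, or a scan in either direction, on $w$ bits. The width is $W=LHw$. The state $s_t^0$ is the token at position $t$. In layer $\ell$, position $t$ applies $H$ heads, one after another, to $s_1^{\ell-1},\ldots,s_{t-1}^{\ell-1}$. Each head is chosen as an arbitrary function of $t$, $s_t^{\ell-1}$ and the outputs of the preceding heads. The state $s_t^\ell$ is $s_t^{\ell-1}$ with the $H$ outputs appended. The next generated token, which may be a vector, is an arbitrary function of the last position's state $s_t^L$. An actual embedding is a function of our state, so feed-forward networks and positional encodings come for free.

Machines of both kinds may depend on the size of the instance. A randomized machine is a distribution over deterministic ones.

\paragraph{Staged composition.} A {\em pattern} is a list $k_1,\ldots,k_S$ of positive integers. It describes $K=k_1+\cdots+k_S+1$ lookups, numbered in order. Stage $s$ has $k_s$ of them, and lookup $K$ forms a final stage by itself. The question is a tuple $a=(a_1,\ldots,a_K)$ with $a_i\in[b_i]$. Lookup $i$ returns
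\[
v_i=f_i\big(a_1,\ldots,a_i;\ (v_j)_{j\text{ in earlier stages}}\big)\in[M_i],
\]
and the answer is $v_K$. We call the argument of $f_i$ an {\em address}, and write $n_i$ for the number of addresses. The prompt lists the tables $f_K,f_{K-1},\ldots,f_1$ in this order, so it has $N=\sum_i n_i$ facts.

When every $k_s=1$ we speak of a {\em chain}. This is ordinary composition: the entity reached after $i$ hops is $(a_1,v_1,\ldots,a_i,v_i)$, and $a_{i+1}$ names the function, such as {\em father-of} or {\em employer-of}, to be applied next.

\paragraph{Information theory.} Logarithms are to base two, and $I$ denotes mutual information. For a distribution $\mu$ on a finite set, $\Delta(\mu)$ is its total variation distance from uniform.

\section{The Price of Composition}

Say that the orders $d_1,\ldots,d_R$ {\em fall short} of a pattern if its $S$ non-final stages can be cut into $R$ runs of consecutive stages, with at least $d_t$ lookups in the $t$-th run. This condition decides what a cache machine can do.

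\begin{theorem}\label{thm:cache}
Fix a pattern with $K$ lookups and orders $d_1,\ldots,d_R$.
\begin{itemize}
\item[(a)] If the orders do not fall short, then for all sizes $b_i,M_i$ there is a cache machine with these orders and width $K\lceil\log(1+\max_i M_i)\rceil$ that is always correct. Its cache is just the list of facts.
\item[(b)] If they fall short, then for all positive integers $W$ and $g$ there are sizes with $\max_i M_i\le N\le(2gW)^{2^{O(K)}}$ for which the following holds. Every cache machine of width $W$ with these orders is correct with probability at most $2K/g$, over uniformly random tables and question.
\end{itemize}
\end{theorem}

For a fixed pattern, take $g=W$. Then either logarithmic width suffices, or even width $N^\varepsilon$ gives success probability $O(N^{-\varepsilon})$, for some constant $\varepsilon>0$. Two patterns deserve mention.

\begin{corollary}\label{cor}
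Fix $k,L\ge1$ and $T\ge0$.
\begin{itemize}
\item[(i)] Chains of $K$ lookups can be solved with $L(T+1)$ rounds of order $k$ and width $N^{o(1)}$, for all sizes with $M_K\le N$, if and only if $K\le kL(T+1)$.
\item[(ii)] The pattern with $L$ stages of $k$ lookups is solved by an ordinary causal Transformer with $L+1$ layers, $k$ heads, and polylogarithmic dimension and precision. For suitable sizes, every cache machine with $L$ rounds of order $k$ needs width $N^{\Omega(1)}$ to solve it with constant probability.
\end{itemize}
\end{corollary}

Only the Transformer in (ii) needs comment. Give each fact, as its key, a $\pm1$ encoding of its table and address. In each layer the question token asks for the addresses of the next stage, scaling its queries by $O(\log N)$ so that the matching facts receive almost all the weight. It rounds the results and keeps them.

The idea behind (b) is to run the machine on many related prompts. We replace one table at a time by many copies, drawn so that everything recorded so far remains valid. Each term of a sum of order $d$ sees at most $d$ tables, so it is shared by many of these prompts. This makes it cheap to record an entire round. In the end we know all the machine's answers while knowing very little about $f_K$. The following lemma controls one replacement.

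\begin{lemma}\label{lem:copy}
Let $f$ be a uniformly random table with $n$ entries in $[M]$, let $y$ be independent of $f$, and let $Z$ satisfy $I(Z;f,y)\le n/g^2$. Draw $m=g^2M$ copies $f^{(1)},\ldots,f^{(m)}$ independently from the law of $f$ given $(Z,y)$. For an address $e$, let $\hat\mu_e$ be the empirical distribution of $f^{(1)}(e),\ldots,f^{(m)}(e)$. Then:
\begin{itemize}
\item[(i)] each $(Z,f^{(c)},y)$ has the same law as $(Z,f,y)$;
\item[(ii)] $I(Z,f^{(1)},\ldots,f^{(m)};y)\le mn$;
\item[(iii)] $\frac1n\sum_e\E\,\Delta(\hat\mu_e)\le2/g$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds by construction. Since $f$ and $y$ are independent, the chain rule gives
\[
I(Z;y)+I(f;Z,y)=I(Z;f,y)\le n/g^2.
\]
The copies are independent given $(Z,y)$, so the quantity in (ii) is at most $I(Z;y)+m\,I(f;y\mid Z)$. As $I(f;y\mid Z)\le I(f;Z,y)$, part (ii) follows.

Let $\mu_e$ be the law of $f(e)$ given $(Z,y)$. The entries of $f$ are independent, so $\sum_eI(f(e);Z,y)\le I(f;Z,y)\le n/g^2$. The inequalities of Pinsker and Jensen give
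\begin{equation}\label{eq:pinsker}
\frac1n\sum_e\E\,\Delta(\mu_e)\le\frac1g.
\end{equation}
Given $(Z,y)$, the expected total variation distance between $\hat\mu_e$ and $\mu_e$ is at most $\frac12\sum_v\sqrt{\mu_e(v)/m}\le\sqrt{M/m}=1/g$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cache}]
For (a), in round $t$ take the shortest run of unfinished non-final stages, starting from the first, that has at least $d_t$ lookups. If there is no such run, take all remaining stages, including the final one. In either case a lookup that we have taken is preceded by fewer than $d_t$ unfinished lookups in earlier stages. It is therefore determined by a set $J$ of at most $d_t$ facts. This set can be recognized from its contents, the question and the known results. Let $\psi_J$ return the desired value on the right set and $0$ on all others, and let $\oplus$ be the maximum. If lookup $K$ were unfinished after $R$ rounds, the runs used, with the last one extended to stage $S$, would show that the orders fall short.

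For (b) we may assume that the machine is deterministic. Let $G_1,\ldots,G_R$ be the sets of lookups in the $R$ runs. They partition $[K-1]$, and $|G_t|\ge d_t$.

\medskip\noindent{\em The sizes.} Put $b_1=1$ and $M_K=g$. Go through the runs from last to first. If the current run ends at lookup $i$, set, for every $j$ in it,
\[
m_j=2KWg^{2K+2}\,b_{i+2}\cdots b_K,\qquad M_j=m_j/g^2,\qquad b_{j+1}=4g^2Wm_j .
\]
An empty product is $1$. The numbers $b_{i+2},\ldots,b_K$ were set by later runs, so this is well defined. With $X=2KgW$ we have $m_j\le X^{4K}\prod_{j'>j}m_{j'}$, and hence $\prod_jm_j\le X^{4K2^K}$. Since $M_j\le n_K$ for all $j$ and $N\le Kn_K\le KX^{2K}(\prod_jm_j)^2$, the sizes are as claimed. Note also that $n_{i+1}\ge b_{i+1}n_i$ for every $i<K$.

\medskip\noindent{\em The invariant.} After step $i$, for $0\le i\le K-1$, we have $m_j$ copies of table $j$ for each $j\le i$. We also have the remaining tables $y_i=(f_{i+1},\ldots,f_K)$, and a random variable $Z_i$, the {\em record}, which contains all the copies. A {\em choice} $c\in[m_1]\times\cdots\times[m_i]$ selects one copy of each table $j\le i$, and together with $y_i$ it defines a full list of facts. We maintain five properties.
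\begin{enumerate}
\item For every choice, the $K$ tables are independent and uniform.
\item For $j\le i$, the cache of table $j$ under choice $c$ is a function of $Z_i$ and $c_j$ alone.
\item If $G_t\subseteq[i]$, the outputs of round $t$ are a function of $Z_i$, the question, and the coordinates of $c$ in $G_1\cup\cdots\cup G_t$.
\item $I(Z_i;y_i)\le n_{i+1}/g^2$.
\item Let the question $a$ and the choice $c$ be uniform and independent of everything else, and let $\pi_i$ be the law of $(a,v_1,\ldots,v_i)$ given $Z_i$. Then $\E\,\Delta(\pi_i)\le2i/g$.
\end{enumerate}
They hold for $i=0$ with an empty record.

In step $i$ we apply Lemma~\ref{lem:copy} with $f=f_i$, $y=y_i$ and $Z=Z_{i-1}$. By part (i), Property 1 persists, and the identities asserted by Properties 2 and 3 remain true with probability one for every new copy. The only tables preceding table $i$ in the prompt are those of $y_i$. So each new copy has a single cache, whatever copies of the later tables are chosen. We add the new copies and their caches to the record. This gives Property 2. By part (ii), the mutual information between the record and $y_i$ is now at most
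\begin{equation}\label{eq:caches}
m_in_i+m_in_iW\le\frac{b_{i+1}n_i}{2g^2}\le\frac{n_{i+1}}{2g^2}.
\end{equation}

For Property 5, the address $e$ of lookup $i$ is a projection of $(a,v_1,\ldots,v_{i-1})$. Given this tuple and the record, $v_i$ has law $\hat\mu_e$. If the tuple were uniform, $e$ would be uniform too. Therefore $\Delta(\pi_i)\le\Delta(\pi_{i-1})+\frac1{n_i}\sum_e\Delta(\hat\mu_e)$, and part (iii) applies. The law $\pi_i$ depends only on the copies, so further additions to the record do not change it. If $i$ does not end a run, the step is complete.

\medskip\noindent{\em Recording a round.} Suppose that $i$ ends the run $G_t$. By Property 3 for the earlier rounds, the heads of round $t$ are determined by the record, the question, and the coordinates of $c$ outside $G_t$.

Consider a sum among these heads. A term whose set $J$ contains no position of $y_i$ can already be computed from the record. Any other $J$ meets at most $d_t-1<|G_t|$ tables of $G_t$. Assign its term to the first table $j\in G_t$ that it misses. The cache of $y_i$ does not depend on $c$. So, by Property 2, {\em the sum of the terms assigned to $j$ does not depend on $c_j$.} For a forward scan, the only missing information is the accumulator at the end of $y_i$. It does not depend on the coordinates in $G_t$ at all, and we assign it to the first $j\in G_t$.

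We add these partial results to the record for every question, every $j\in G_t$, and every setting of the coordinates of $c$ other than $c_j$. This gives Property 3 for round $t$. All $j\in G_t$ have $m_j=m_i$. Since $i$ ends a stage, $n_{i+1}=b_1\cdots b_{i+1}M_1\cdots M_i$. The number of bits added is thus at most
\[
KW\,b_1\cdots b_K\,\frac{m_1\cdots m_i}{m_i}
=KWg^{2i}\,n_{i+1}\,\frac{b_{i+2}\cdots b_K}{m_i}\le\frac{n_{i+1}}{2g^2}.
\]
Together with \eqref{eq:caches}, this gives Property 4.

\medskip\noindent{\em The last table.} After step $K-1$, take $a$ and $c$ uniform. By Property 1, the machine has its original probability of success. By Property 3, its answer is a function of $(Z_{K-1},a,c)$, and so is the address $e$ of lookup $K$. Let $\mu_e$ be the law of $f_K(e)$ given $Z_{K-1}$. Conditioned on $(Z_{K-1},a,c)$, the answer is right with probability at most $1/M_K+\Delta(\mu_e)$. Property 4 allows us to use \eqref{eq:pinsker} with $y$ empty, and Property 5 bounds the distance of $e$ from uniform. The probability of success is at most
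\[
\frac1g+\frac1g+\frac{2(K-1)}g=\frac{2K}g.\qedhere
\]
\end{proof}

\begin{remark}
The proof allows the cache of a table to depend on that entire table, as well as on the preceding ones. The model may therefore read each table bidirectionally and think about it for as long as it likes, provided that it keeps only $W$ bits per fact of that table. The order of the tables does matter. If $f_K$ came last, its cache would have room for the answers to all questions.
\end{remark}

\begin{remark}
The question in (b) has at most $\log N$ bits. If it is spread over several tokens, rounds must be counted from the first of them. In a design computed layer by layer these tokens pass through each layer together, so only $W$ changes.
\end{remark}

\subsection*{Long Chains of Thought}

In the {\em iterated composition} problem of \cite{PNP}, the prompt lists $f(1),\ldots,f(n)$ for a function $f:[n]\to[n]$. We ask for the $n$-th iterate $f^{(n)}(z)$ at a given point $z$. One ordinary layer can answer by generating the $n$ iterates. No small layered design of fixed depth and order does much better.

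\begin{theorem}\label{thm:cot}
There is an absolute constant $C$ with the following property. Suppose that a layered machine with $L$ layers, order $k$ and width $W$ solves every instance of iterated composition on $[n]$, with probability at least $2/3$, after at most $T$ CoT steps. Then
\[
T+1\ \ge\ \frac{n}{(2kLW)^{CkL}} .
\]
\end{theorem}

We first describe the hard functions. Put $r=kL+1$ and choose a prime $q$ with $6r\le q\le12r$. Take an ordered forest with levels $1,\ldots,r$, in which level $j$ has $\nu_j$ nodes and the leaves form level $1$. There are $\nu_r=48rq(T+1)W$ roots, and every internal node has $120rqW$ children. Each node $u$ holds an independent uniform $x_u\in\F_q$. Define $\val(u)=x_u$ for a leaf, and
\[
\val(u)=x_u\sum_{u'\text{ child of }u}\val(u')\quad\text{otherwise},\qquad\quad F=\sum_{u\text{ root}}\val(u).
\]

The function $f$ traverses the forest depth first, carrying an element $a\in\F_q$. Its points are pairs (place, $a$). The places are $u^{\rm in}$ for every node, $u^{\rm out}$ for every internal node, and {\rm end}. Regard the roots as siblings. Let $\nxt(u)$ be the in-place of the next sibling of $u$. If there is none, let it be the out-place of the parent of $u$, or {\rm end} if $u$ is a root. Define
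\[
f(u^{\rm in},a)=\begin{cases}
(\nxt(u),\,a+x_u)&\text{if $u$ is a leaf},\\
(\nxt(u),\,a)&\text{if $u$ is internal and $x_u=0$},\\
(u_1^{\rm in},\,a/x_u)&\text{otherwise, where $u_1$ is the first child of $u$},
\end{cases}
\]
and let $f(u^{\rm out},a)=(\nxt(u),ax_u)$ and $f({\rm end},a)=({\rm end},a)$. By induction on the level, the orbit of $(u^{\rm in},a)$ reaches $(\nxt(u),a+\val(u))$. Let $z$ be the in-place of the first root, paired with $0$. Then $f^{(n)}(z)=({\rm end},F)$.

There are at most $5q\nu_1\le(T+1)(2kLW)^{CkL}$ points, for a suitable absolute $C$. If the theorem fails, they fit in $[n]$, and we make the spare elements fixed points. Number all fixed points first, and then the other points level by level, beginning with the leaves. The facts now form $r$ blocks. {\em Block $j$ depends only on the $x_u$ of level $j$, and for $j\ge2$ it has $2q\nu_j$ tokens.} The question is constant. The rest of the argument uses nothing else about how the prompt is written.

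Fix a deterministic machine. A {\em condition} on a prefix of the prompt says that a given head, applied to the layer-$\ell$ states of that prefix, has its output in a given set. Its {\em rank} is $k\ell+d$ if the head has order $d$, where $1\le d\le k$. A sum of order $0$ is constant, and a condition on it has rank $0$. A {\em test} is the indicator of a conjunction of conditions. Its rank is the largest of their ranks, and its {\em size} is $w$ times their number.

\begin{observation}\label{obs}
Append $h$ fixed tokens to a prefix $y$. The event that their heads in layers $1,\ldots,\ell$ return prescribed outputs is a test on $y$ of rank at most $k\ell$ and size at most $hW$. For $\ell=L$ this also holds if all the tokens but the first are generated by the machine.
\end{observation}

Indeed, the prescribed outputs determine the states of the appended positions, the heads they issue, and any tokens they generate. By induction on position, layer and head, the event occurs exactly when every head returns its prescribed output with these states substituted. After the substitution, a sum is a sum of no larger order on $y$. A requirement on a scan becomes a requirement on a scan of $y$, with a different initial value or a different accepting set. All these heads read layers below $\ell$.

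The next lemma removes a block and lowers the rank by one. The number of terms in its outer sum does not depend on the length of the block.

\begin{lemma}\label{lem:peel}
Let $\tau(y,x)$ be a test of size at most $B$ and rank at most $\rho$, where $1\le\rho\le kL$, on a prefix $y$ followed by a block $x$ of $h$ tokens. Then $\tau$ is a sum of at most $2^B$ products $A(y)D(y,x)$ of indicators. In each product, for every fixed $x$, the function $D(\cdot,x)$ is a sum of at most $2^{hW}$ tests on $y$ of rank at most $\rho-1$ and size at most $B+hW$.
\end{lemma}

\begin{proof}
For each condition we sum over one $w$-bit value $\gamma$. If its head is a sum, $\gamma$ is the total of the terms with $J$ inside $y$. The factor $A$ checks this total, and $D$ checks that adding the other terms to $\gamma$ gives an accepted output. If its head is a scan, $\gamma$ is the accumulator at the boundary between $y$ and $x$. Then $A$ checks the part of the scan in $y$, and $D$ checks the part in $x$. By causality, $A$ depends only on $y$.

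Now fix $x$ and let $\ell=\lfloor(\rho-1)/k\rfloor$. No condition depends on a layer above $\ell$. Split $D(\cdot,x)$ according to the layer-$\ell$ states of the block, which have at most $2^{hW}$ possible values. By Observation~\ref{obs}, prescribing these states is a test of size at most $hW$ and rank at most $k\ell\le\rho-1$. Once they are prescribed, the checks on scans are constant. Every remaining term of a sum involves a position of the block, so the order of that sum, as a head on $y$, drops by one.
\end{proof}

Let $\omega=e^{2\pi\mathrm{i}/q}$. For a vector $c$ over $\F_q$ indexed by the nodes of one level, write $\chi_c=\omega^{\sum_uc_u\val(u)}$.

\begin{lemma}\label{lem:corr}
Let $c$ be indexed by level $j$ and have at least $(1-1/r)^{r-j}\nu_j$ nonzero entries. Every test $\tau$ on the first $j$ blocks, of rank at most $j-1$ and size at most $B$, satisfies
\[
|\E\,\chi_c\tau|\le2^{B-\nu_j/(12r)}.
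\]
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=1$ the test is constant and $\E\chi_c=0$. Let $j\ge2$. We may assume $B\le\nu_j/(12r)$, since otherwise the bound is trivial. Let $y$ be the values on the levels below $j$, let $x$ be the values on level $j$, and let $x'$ be an independent copy of $x$. Apply Lemma~\ref{lem:peel} with $h=2q\nu_j$. For each of the products, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\E\,\chi_cAD|^2\le\E_y\big|\E_x\,\chi_cD\big|^2\le\E_{x,x'}\big|\E_y\,\chi_{c'}(y)D(y,x)D(y,x')\big|.
\end{equation}
Here $c'$ is indexed by level $j-1$, with $c'_{u'}=c_u(x_u-x'_u)$ for every child $u'$ of $u$.

Let $s\ge\nu_j/3$ be the size of the support of $c$, and put $t=\lceil s/r\rceil$. The probability that $x_u=x'_u$ at more than $s/r$ nodes of the support is at most $\binom stq^{-t}\le(e/6)^t\le2^{-\nu_j/(3r)}$. For such pairs we bound the inner expectation in \eqref{eq:cs} by $1$.

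For every other pair, $c'$ satisfies the hypothesis for level $j-1$. The product $D(\cdot,x)D(\cdot,x')$ is a sum of at most $2^{4q\nu_jW}$ tests of rank at most $j-2$ and size at most $2B+4q\nu_jW$. Since $\nu_{j-1}/(12r)=10q\nu_jW$, the induction hypothesis bounds the inner expectation by
\[
2^{2B+8q\nu_jW-10q\nu_jW}\le2^{-\nu_j}.
\]
Thus \eqref{eq:cs} is at most $2\cdot2^{-\nu_j/(3r)}\le2^{-\nu_j/(6r)}$, because $\nu_j\ge6r$. Take square roots and add over the at most $2^B$ products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cot}]
Suppose that the bound fails, and use the random $f$ above. Let the machine run for exactly $T$ steps, ignoring anything it generates after its answer. Its {\em transcript} consists of the outputs of all heads at the question and at the generated tokens. It has $B=(T+1)W$ bits and determines the answer. By Observation~\ref{obs}, the indicator of each transcript is a test on the $r$ blocks of size at most $B$ and rank at most $kL=r-1$.

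The indicator of $F=a$ equals $\frac1q\sum_{\lambda\in\F_q}\omega^{\lambda(F-a)}$. Apply Lemma~\ref{lem:corr} with $j=r$ to each $\lambda\ne0$. For every set $\mathcal A$ of transcripts and every $a\in\F_q$, we obtain
\begin{equation}\label{eq:indep}
\Big|\Pr[\mathcal A\text{ and }F=a]-\tfrac1q\Pr[\mathcal A]\Big|\le2^{B}\cdot2^{B-4qB}\le\eta,\qquad\text{where }\eta=2^{-2q}<\frac1{9q}.
\end{equation}
In particular, $\Pr[F=a]$ is within $\eta$ of $1/q$.

Let $\mathcal A$ be the event that the answer is $({\rm end},0)$. By averaging, \eqref{eq:indep} holds for this event for randomized machines too. So $\Pr[\mathcal A,F=0]-\Pr[\mathcal A,F=1]\le2\eta$. But correctness makes this difference at least
\[
\tfrac23\big(\tfrac1q-\eta\big)-\tfrac13\big(\tfrac1q+\eta\big)=\tfrac1{3q}-\eta>2\eta,
\]
a contradiction.
\end{proof}

\begin{remark}
The number $kL+1$ of levels cannot be reduced. Represent each node by one of its facts that reveals $x_u$. A sum of order $k$ over $\F_q$ can range over descending paths of $k$ nodes. So after $\ell$ layers the nodes of level $k\ell+1$ can know their values, and a forest with $kL$ levels is evaluated with no CoT at all. One more level forces an almost linear CoT.
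\end{remark}

\section{Compositional Tasks Without Conjectures}

Five problems are proposed in \cite{PNP} as the core of compositional reasoning. {\em Derivability} asks whether a final element can be reached from an initial one by given one-step derivations. {\em Circuit evaluation} asks for the output of a given circuit. {\em 2-SAT}, {\em Horn SAT} and {\em Mod 2 SAT} ask for the satisfiability of two-literal clauses, of Horn clauses, and of linear equations modulo $2$. It is shown there that multi-layer Transformers cannot solve them, assuming that {\bf L} differs from {\bf NL}, {\bf P} or {\bf Mod 2 L}, as appropriate. For causal models we can drop these assumptions, and allow both redesigned heads and a long CoT.

\begin{theorem}\label{thm:tasks}
The bound of Theorem~\ref{thm:cot} holds for each of these five problems, on instances with $n$ elements, gates or variables and $n+O(1)$ facts.
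\end{theorem}

\begin{proof}
Take $f$ and $z$ as above, and let $o=({\rm end},0)$. We replace the fact giving $f(e)$ by one fact of the new problem, in the same position. A constant number of fixed facts are added to the first block.

For Derivability, allow the step from $e$ to $f(e)$, with $z$ initial and $o$ final. The answer is yes exactly when $F=0$.

For Circuit evaluation, make each fixed point an input gate, with value $1$ only at $o$. Every other gate $e$ copies gate $f(e)$. This circuit is acyclic, since $f$ always advances in the traversal. Gate $z$ has value $1$ exactly when $F=0$.

For 2-SAT and Horn SAT, use the clauses $\neg X_e\vee X_{f(e)}$ together with $X_z$ and $\neg X_o$. They are unsatisfiable exactly when $F=0$.

For Mod 2 SAT, use $X_e+X_{f(e)}=0$ together with $X_z=1$ and $X_o=0$. This system is unsatisfiable exactly when $z$ and $o$ lie in the same component of the graph of $f$. A component contains only one fixed point, so this again means $F=0$.

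In each case the blocks keep the form required by Lemma~\ref{lem:corr}. Hence \eqref{eq:indep} holds, and the contradiction is the same.
\end{proof}

Inequality \eqref{eq:indep} says more than that the machine errs. On these instances everything it generates is nearly independent of the correct answer. In particular, a confidence score computed along the way says essentially nothing about that answer.

\section{Discussion}

We have given two obstacles to repairing attention. Theorem~\ref{thm:cache} places no restriction on how the cache is computed, and limits what can be read from it in a few rounds. Theorem~\ref{thm:cot} allows a long and varied reading, and limits what a few layers can put in the cache. Between them they cover non-commutative and non-associative scans, computation beyond logarithmic space, and attention of every fixed order.

Both theorems have limits. They assume causal processing, finite precision and a small width. Their hard prompts present the facts once, in a particular order, and for Theorem~\ref{thm:cache} the question must come last. Comparable bounds for bidirectional models would imply new circuit lower bounds \cite{CPW}. The bounds also weaken as the parameters grow. At polylogarithmic width, Theorem~\ref{thm:cache} reaches $K$ of order $\log\log N$, and Theorem~\ref{thm:cot} reaches $kL$ of order $\log n/\log\log n$.

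The proofs also indicate what an escape would take. A single backward scan solves the instances of Theorem~\ref{thm:cache}, since it meets the tables in the order in which they are needed. A single feedback layer evaluates the forests of Theorem~\ref{thm:cot}. A design with just one of these features is caught by the other theorem, but a design with both is caught by neither. Similarly, a non-associative scan over {\em pairs} of positions makes $n$ passes, and so solves iterated composition in one head, at the price of quadratic sequential work per token.

Can one prove a polynomial CoT lower bound for arbitrary caches? A dynamic data structure defines a causal cache, namely the log of the cells written by each update, and probing a cell is a sum of order one. Such a bound, for short questions and answers, would therefore give a polynomial lower bound for dynamic data structures, the goal of P\u{a}tra\c{s}cu's program \cite{Pat}. Caches computed by linear feedback, as in \cite{Fag}, are a natural first case.

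\end{document}
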